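# A short proof of the oracle's sharp minimax bound for the conditional hazard rate under right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Efromovich's sharp local minimax bound for estimating the conditional hazard rate of a right censored lifetime over an anisotropic Sobolev class. Censoring is conditionally independent, the at-risk function is continuous and bounded away from zero, and the class is centered at a continuous positive anchor. If the anchor varies with the sample size, uniform versions of these conditions are required. The lower bound follows from one Gaussian cosine series and one integration by parts, with no partition of the domain. It is attained by an estimator that knows only the class, the design and the censoring law. Efromovich's blockwise oracle-estimator also attains it, after two corrections: the coefficient of difficulty is bounded from below, and for some smoothness indices one frequency cutoff is raised. Counterexamples show that neither correction can be dropped.

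*Keywords:* Anisotropic Sobolev class; blockwise shrinkage; Pinsker constant; survival analysis; van Trees inequality

## 1. Introduction

Consider a lifetime $T$ and a predictor $X\in[0,1]$ with density $f^X$. The effect of $X$ on $T$ is described by the conditional hazard rate $h(t|x):=f^{T|X}(t|x)/S^{T|X}(t|x)$, where $S^{T|X}$ is the conditional survival function. Under right censoring by a lifetime $C$ one observes $n$ independent copies of $(X,V,\Delta):=(X,\min(T,C),I(T\le C))$. How well $h$ can be estimated near $(t,x)$ depends on the at-risk function
$$p_h(t,x):=f^X(x)\,S^{C|X}(t|x)\exp\Big(-\int_0^t h(y|x)\,dy\Big).\tag{1.1}$$

Theorem 1 of Efromovich (2024) gives the rate and the constant of the minimax mean integrated squared error (MISE) for this problem. It makes three assertions: a lower bound over a shrinking Sobolev neighborhood of a known anchor, the sharpness of that bound, and its attainment by a blockwise oracle-estimator. This paper gives new proofs of the three assertions, under the assumptions listed in Section 2. The third is false as printed in two situations, and we prove it with the two corresponding corrections. The data-driven estimators in Theorems 2 and 3 of that paper are not considered.

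Let us recall the known methods. Sharp constants over ellipsoids, with the linear weights and the Gaussian prior used below, are due to Pinsker (1980). Belitser and Levit (1995) derived Pinsker's bound from the inequality of van Trees (1968). See also Gill and Levit (1995) and, for censored data, Belitser (2000).

When the Fisher information varies over the domain, the usual remedy is localization. Efromovich (2024) divides the domain into a growing number of rectangles, gives each its own basis and share of the Sobolev radius, and joins the pieces by flat-top kernels. The proof then calls on results of Pinsker (1980), Kahane (1985) and Efromovich (1989). The closest argument based on the van Trees inequality that we know is that of Galtchouk and Pergamenshchikov (2009) for heteroscedastic regression. It also uses a partition and mollifiers, and it shows that the prior leaves the class with a probability smaller than any power of $1/n$.

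Two devices remove these steps. First, we multiply Pinsker's random series by a single cosine polynomial that approximates the local standard deviation $(h/p_h)^{1/2}$. This makes the Fisher information constant and moves frequencies only slightly, so the Sobolev constraint is checked without taking derivatives. Second, we integrate by parts against a weight that vanishes outside the class, so the risk outside the class never appears.

Weighted van Trees inequalities go back to Bobrovsky, Mayer-Wolf and Zakai (1987), and Young (2026) gives a recent version. The one needed here is derived in the proof. Apart from textbook calculus and Fourier analysis, the only result we import is the Gaussian Poincaré inequality.

For the blockwise estimator we use the comparison with Pinsker's weights that originates in Efromovich and Pinsker (1984), see also Tsybakov (2009, Chapter 3). Efromovich (2024) proves the upper bounds in a supplement that we have not consulted, so our comparison of proofs concerns the lower bound.

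Section 2 states the results, Section 3 contains the proofs, and Section 4 concludes.

Throughout, $q:=\lceil\ln(n+20)\rceil$, $s:=\lceil\ln q\rceil$, and $n$ is sufficiently large. We write $\vee$ and $\wedge$ for maximum and minimum. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and all $o(1)$ terms, are uniform over the hazards, indices and points under consideration.

## 2. Sharp minimax estimation of the conditional hazard

The hazard is estimated on $R:=[a,a+b]\times[0,1]$, where $a\ge0$ and $b>0$. Denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the inner product and norm of $L_2(R)$. For $k=(j,i)\in\{0,1,\dots\}^2$ let $\varphi_k(t,x)$ be the function $\cos(\pi j(t-a)/b)\cos(\pi ix)$ normalized in $L_2(R)$. These functions form an orthonormal basis, and $\varphi_k^2\le4/b$.

Fix positive integers $\alpha_0,\alpha_1$ and $Q>0$, and set
$$\omega_k:=1+(\pi j/b)^{2\alpha_0}+(\pi i)^{2\alpha_1},\qquad\|g\|_\omega^2:=\sum_k\omega_k\langle g,\varphi_k\rangle^2 .$$
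The global class $\mathcal S_0$ consists of the hazards with $\|h\|_\omega^2\le bQ$.

An *anchor* is a hazard $h_0$ that is continuous and larger than $1/s$ on $R$, with $\sup_x\int_0^{a+b}h_0(t|x)dt<\infty$. It defines the local class
$$\mathcal F_n^*:=\big\{h_0+gI_R:\ \|g\|_\omega^2\le bQ,\ \ \langle g,\varphi_{0i}\rangle=0\text{ for all }i,\ \ |g|<1/q\big\}.$$
This class is denoted by $\mathcal F_n$ if, in addition, for some $\beta>0$
$$\sum_k(1+j^{2\alpha_0+\beta}+i^{2\alpha_1+\beta})\langle h_0,\varphi_k\rangle^2\lesssim1.\tag{2.1}$$
Set $p_0:=p_{h_0}$ and $v_0:=h_0/p_0$.

**Assumption 1.** *The lifetimes $T$ and $C$ are conditionally independent given $X$.*

**Assumption 2.** *The function $p_0$ is continuous on $R$. There is a constant $p_*>0$ such that $p_h\ge p_*$ on $R$ for all hazards under consideration.*

Efromovich (2024) also assumes that $p_h$ is differentiable in $x$, which we do not need.

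The anchor may change with $n$. In that case we require the following uniform form of continuity on $R$:
$$h_0\vee p_0\lesssim1,\qquad\sup_{z,z'\in R:\ |z-z'|\le1/s}|v_0(z)/v_0(z')-1|\to0.\tag{2.2}$$
For a fixed anchor (2.2) holds automatically. The original proof relies on the same property when it treats the Fisher information as constant on rectangles with sides of order $1/s$.

The effective smoothness, the exponent of the rate and the coefficient of difficulty are
$$\alpha:=(\alpha_0^{-1}+\alpha_1^{-1})^{-1},\qquad\gamma:=\frac{2\alpha}{2\alpha+1}\in[1/2,1),\qquad d:=d(h):=\frac1b\int_R\frac h{p_h}.$$
Write $y:=y_0^{2\alpha_0}+y_1^{2\alpha_1}$. With integration over $\{y_0,y_1\ge0,\ y\le1\}$, set
$$P_1:=\iint(\sqrt y-y)\,dy_0dy_1,\qquad P_2:=\iint(1-\sqrt y)\,dy_0dy_1,\qquad P:=b\pi^{-2\gamma}(Q/P_1)^{1-\gamma}P_2 .$$

We now describe the blockwise oracle-estimator. Set
$$\theta_k:=\langle h,\varphi_k\rangle,\qquad\hat\theta_k:=\frac1n\sum_{l=1}^n\frac{\Delta_lI(V_l\in[a,a+b])\varphi_k(V_l,X_l)}{p_h(V_l,X_l)},\qquad\sigma_k^2:=\mathbb E_h(\hat\theta_k-\theta_k)^2 .$$
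Divide $\{0,1,\dots\}$ into consecutive intervals $B_1,B_2,\dots$. The first $q$ are singletons, and $|B_{q+r-1}|=\lceil(1+1/s)^r\rceil$ for $r\ge2$. For a block $B=B_m\times B_{m'}$ set
$$\Theta_B:=\frac1{|B|}\sum_{k\in B}\theta_k^2,\qquad\rho_B:=\frac1{\ln(3+mm')},\qquad W_B:=\frac{\Theta_B\,I(\Theta_B\ge\rho_B/n)}{\Theta_B+|B|^{-1}\sum_{k\in B}\sigma_k^2},$$
with $0/0:=0$. Let $\mathcal B_\nu$ be the set of blocks contained in $[0,sn^{1/3}+q]\times[0,sn^\nu+q]$, and define
$$\tilde h_\nu:=\sum_{B\in\mathcal B_\nu}\sum_{k\in B}\Big[I(\theta_k^2\ge2qd/n)\,I(j\vee i\le q)+W_B\,I(j\vee i>q)\Big]\hat\theta_k\varphi_k .\tag{2.3}$$
Estimator (2.12) of Efromovich (2024) is $\tilde h_{1/4}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the anchor be fixed or satisfy (2.2).*

*(i) With the infimum taken over all estimators that may use the data, the class $\mathcal F_n^*$, $h_0$, $f^X$ and $S^{C|X}$,*
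$$\inf_{\check h}\sup_{h\in\mathcal F_n^*}(n/d)^\gamma\,\mathbb E_h\|\check h-h\|^2\ge P(1+o(1)).\tag{2.4}$$

*(ii) One of these estimators attains the bound (2.4).*

*(iii) Suppose that (2.1) holds. Let $\nu\in\{1/4,1/3\}$, with $\nu=1/3$ if $\alpha_1=1<\alpha_0$. Then for every fixed $d_*>0$,*
$$\sup_{h\in\mathcal F_n\cup\mathcal S_0}\Big(\frac n{d\vee d_*}\Big)^\gamma\,\mathbb E_h\|\tilde h_\nu-h\|^2\le P(1+o(1)).\tag{2.5}$$

The number $d_*$ is arbitrary and is not used by the estimator. Hence (2.5) holds with the factor $(n/d)^\gamma$ on every subclass where $d$ is bounded away from zero, in particular on $\mathcal F_n$ with a fixed anchor. The printed theorem corresponds to $\nu=1/4$ and $d_*=0$. The next result explains why we depart from it.

**Proposition 1.** *There are models satisfying the assumptions of Theorem 1 and (2.1), with $\partial p_h/\partial x$ uniformly bounded, for which the left side of (2.5) tends to infinity in each of the following cases:*

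*(a) $\alpha_1=1<\alpha_0$ and $\nu=1/4$;*

*(b) $\alpha>1$ and $d_*=0$.*

## 3. Proofs

We first explain the idea. Near $h_0$ the data behave like an observation of $h$ in white noise with local variance $v_0/n$. If $v_0$ were constant, the least favorable perturbation would be $\sqrt{v_0}$ times a Gaussian cosine series. We keep this formula when $v_0$ varies, and only replace $\sqrt{v_0}$ by a polynomial of low degree.

Set $d_0:=d(h_0)$. The assumptions give $1/s\lesssim v_0\lesssim1$ on $R$, and hence $1/s\lesssim d_0\lesssim1$. For $h=h_0+gI_R\in\mathcal F_n^*$ we have on $R$
$$\frac h{h_0}=1+O(s/q),\qquad\frac{p_h}{p_0}=e^{-\int_a^tg(y,x)dy}=1+O(1/q),\qquad\frac{d(h)}{d_0}=1+o(1).\tag{3.1}$$
We shall also use the identity
$$b\varphi_k^2=\big[1+I(j>0)\cos(2\pi j(t-a)/b)\big]\big[1+I(i>0)\cos(2\pi ix)\big].\tag{3.2}$$
Functions defined only on $R$ are extended by zero.

### 3.1. Two calculations

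The first lemma is the usual variance formula for counting processes, with a direct proof.

**Lemma 1.** *For a bounded Borel function $u$ on $R$,*
$$\mathbb E_h\{\Delta u(V,X)\}=\int_Ruhp_h,\qquad\mathbb E_h\int_0^Vu(t,X)\,dt=\int_Rup_h.\tag{3.3}$$
*If $h$ is bounded on $R$, then $M_h(u):=\Delta u(V,X)-\int_0^Vu(t,X)h(t|X)\,dt$ has mean zero and variance $\int_Ru^2hp_h$ under $h$.*

*Proof.* By Assumption 1, $(V,X)$ has density $hp_h$ on the event $\{\Delta=1\}$, and $f^X(x)\mathbb P_h(V>t|X=x)=p_h(t,x)$. This gives (3.3) and the zero mean. Set $U(t,x):=\int_0^tu(y,x)h(y|x)dy$. Since $\partial U^2/\partial t=2Uuh$, (3.3) yields
$$\mathbb E_hU^2(V,X)=2\int_RUuhp_h=2\,\mathbb E_h\{\Delta u(V,X)U(V,X)\}.$$
Therefore $\mathbb E_hM_h^2(u)=\mathbb E_h\{\Delta u^2(V,X)\}=\int_Ru^2hp_h$. ∎

The second lemma concerns Pinsker's weights. For a number $\bar d$ with $1/s\lesssim\bar d\lesssim1$ set
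$$\delta:=\bar d/n,\qquad A:=\big(\pi^2Q/(P_1\delta)\big)^\gamma,\qquad\lambda_k:=\big(1-\sqrt{\omega_k/A}\big)_+ .$$
Note that $(1-\lambda_k)^2\le\omega_k/A$, with equality if $\lambda_k>0$. Let $\{j<J_0,\ i<J_1\}$ be the smallest box of indices containing $\{k:\omega_k<A\}$, and set $N:=J_0J_1$. Then
$$J_0\asymp A^{1/(2\alpha_0)},\qquad J_1\asymp A^{1/(2\alpha_1)},\qquad A\lesssim(sn)^\gamma,\qquad N\asymp\delta^{\gamma-1}\lesssim(sn)^{1/2}.\tag{3.4}$$
In particular, $J_0$ and $J_1$ grow at least as fast as a positive power of $n$.

**Lemma 2.** *We have*
$$\delta A\sum_k\lambda_k(1-\lambda_k)=bQ(1+o(1)),\qquad\delta\sum_k\lambda_k=P\delta^\gamma(1+o(1)).\tag{3.5}$$
*If $\|v\|\lesssim1$ and $b^{-1}\int_Rv\le\bar d$, then*
$$\frac1n\sum_k\lambda_k^2\langle\varphi_k^2,v\rangle+\frac{bQ}A\le P\delta^\gamma(1+o(1)).\tag{3.6}$$

*Proof.* The points $(y_0,y_1)=(\pi jb^{-1}A^{-1/(2\alpha_0)},\,\pi iA^{-1/(2\alpha_1)})$ form a grid with cells of area $\pi^2b^{-1}A^{-1/(2\alpha)}$, and $\omega_k/A=y+1/A$. Multiplied by this area, $\sum\lambda_k(1-\lambda_k)$ and $\sum\lambda_k$ are Riemann sums that converge to $P_1$ and $P_2$. Substituting the value of $A$ gives (3.5).

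By (3.2) and the orthogonality of cosines,
$$\Big\|\sum_k\lambda_k^2(\varphi_k^2-1/b)\Big\|^2\lesssim J_0J_1^2+J_1J_0^2+J_0J_1\lesssim\frac{N^2}{J_0\wedge J_1}=o(\bar d^{\,2}N^2).$$
By the Cauchy–Schwarz inequality, the first term in (3.6) is therefore at most $\delta\sum\lambda_k^2+o(\delta N)$, and $\delta N\asymp\delta^\gamma$. By (3.5), the second term is $(1+o(1))\delta\sum\lambda_k(1-\lambda_k)$. Add the two and apply (3.5) again. ∎

### 3.2. Proof of Theorem 1(i)

Take $\bar d=d_0$ and fix $\eta\in(0,1)$. Constants in this subsection may depend on $\eta$.

**Step 1. The perturbations.** Extend $\sqrt{v_0}$ to the plane by reflections in the sides of $R$, and let $w$ be its double Fejér mean of degree $q$. Thus $w$ is a combination of the $\varphi_{ji}$ with $j\vee i\le q$. The Fejér kernel is a probability density with mass $O(s/q)$ outside the disc of radius $1/s$. By (2.2) and $v_0\gtrsim1/s$,
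$$w^2=v_0(1+o(1))\ \text{ on }R,\qquad d_w:=b^{-1}\int_Rw^2=d_0(1+o(1)).\tag{3.7}$$

Set
$$\mathcal K:=\{k:\ j\wedge i>2q,\ \omega_k<A\},\qquad e_k:=w\,\varphi_{j-q,\,i-q}\quad(k\in\mathcal K).$$
By the product formula for cosines, $e_k$ is a combination of the $\varphi_{j'i'}$ with $1\le j'\le j$ and $1\le i'\le i$. Also, $w^2$ has degree at most $2q$ in each variable, so by (3.2) it is orthogonal to $\varphi_{j-q,i-q}^2-1/b$. Hence
$$\|e_k\|^2=d_w,\qquad\|e_k\|_\omega^2\le d_w\omega_k.\tag{3.8}$$
The functions $e_k/w$ are orthonormal. By (3.1) and (3.7), for all real $u_k$ and all $h\in\mathcal F_n^*$,
$$\Big\|\sum u_ke_k\Big\|^2\lesssim\sum u_k^2,\qquad\int_R\Big(\sum u_ke_k\Big)^2\frac{p_h}h\le(1+o(1))\sum u_k^2.\tag{3.9}$$
Here and in the rest of the subsection sums run over $\mathcal K$.

For $\xi\in\mathbb R^{\mathcal K}$ define
$$\mu_k:=\eta^2\lambda_k,\qquad\tau_k^2:=\frac{\mu_k}{n(1-\mu_k)}\lesssim\frac1n,\qquad g_\xi:=\sum\tau_k\xi_ke_k,\qquad h_\xi:=h_0+g_\xi .$$
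The set $\mathcal K$ omits at most $(2q+1)(J_0+J_1)=o(N)$ indices with $\lambda_k>0$. So (3.5) gives
$$D:=\frac{d_w}n\sum\mu_k=\eta^2P(d_0/n)^\gamma(1+o(1)).\tag{3.10}$$
We shall show that the maximal MISE of any estimator is at least $D(1+o(1))$.

**Step 2. The cutoff.** Let $\xi$ be a standard normal vector, and consider the norm
$$\Gamma(\xi):=(bQ)^{-1/2}\|g_\xi\|_\omega+q\|g_\xi\|_\infty .$$
If $\Gamma(\xi)<1$, then $h_\xi\in\mathcal F_n^*$.

Both $g_\xi$ and $g_\xi^2$ are combinations of at most $4N$ basis functions. Any such combination $f$ satisfies $\|f\|_\infty^2\lesssim N\|f\|^2$, by the Cauchy–Schwarz inequality. Moreover, $\|g_\xi\|_\omega^2\le A\|g_\xi\|^2$, and $\|g_\xi\|^2\lesssim|\xi|^2/n$ by (3.9). Thus
$$\Gamma(\xi)\lesssim(\sqrt A+q\sqrt N)\,n^{-1/2}|\xi|,$$
and by (3.4) the norm $\Gamma$ has Lipschitz constant $o(1)$.

Next, (3.8) and (3.5) give
$$\mathbb E\|g_\xi\|_\omega^2\le d_w\sum\tau_k^2\omega_k\le\eta^2\frac{d_w}nA\sum\lambda_k(1-\lambda_k)\le\eta^2bQ(1+o(1)).$$
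The formula for the fourth moment of a normal variable and (3.4) give
$$\mathbb E\|g_\xi\|_\infty^4\lesssim N\int_R\mathbb Eg_\xi^4=3N\int_R\Big(\sum\tau_k^2e_k^2\Big)^2\lesssim\frac{N^3}{n^2}=o(q^{-4}).$$
Hence $\mathbb E\Gamma(\xi)\le\eta+o(1)$.

By the Gaussian Poincaré inequality, an $L$-Lipschitz function of a standard normal vector has variance at most $L^2$, see Boucheron, Lugosi and Massart (2013, Section 3.7). Chebyshev's inequality now shows that $\Gamma(\xi)\le(1+\eta)/2$ with probability tending to one. Consequently the function
$$\chi(\xi):=\min\{1,\ 2(1-\Gamma(\xi))_+/(1-\eta)\}$$
vanishes outside the bounded set $\{\Gamma<1\}$ and satisfies
$$0\le\chi\le1,\qquad\mathbb E\chi(\xi)\to1,\qquad\operatorname{ess\,sup}|\nabla\chi|\to0.\tag{3.11}$$

**Step 3. Integration by parts.** Given $\xi$ with $\Gamma(\xi)<1$, draw the sample with hazard $h_\xi$. Let $\mathbb E'$ denote the joint expectation restricted, without normalization, to the event $\{\Gamma(\xi)<1\}$. The likelihood ratio with respect to $h_0$ is
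$$L_\xi=\prod_{l=1}^n\Big[\frac{h_\xi}{h_0}(V_l|X_l)\Big]^{\Delta_l}\exp\Big(-\int_0^{V_l}g_\xi(t,X_l)\,dt\Big),$$
where $h_\xi/h_0:=1$ off $R$. Write $\partial_k:=\partial/\partial\xi_k$. The score $\ell_k:=\partial_k\ln L_\xi$ is the sum of $M_{h_\xi}(\tau_ke_k/h_\xi)$ over the $n$ observations.

By Lemma 1 and (3.9), given $\xi$, the variable $\sum u_k\ell_k$ has mean zero and variance at most $(1+o(1))\,n\sum u_k^2\tau_k^2$. Since $n\tau_k^2+1=1/(1-\mu_k)$, for all real $u_k$
$$\mathbb E'\Big(\sum u_k(\ell_k-\xi_k)\Big)^2\le(1+o(1))\sum\frac{u_k^2}{1-\mu_k}.\tag{3.12}$$

Let $\check h$ be an estimator with $r:=\sup_{h\in\mathcal F_n^*}\mathbb E_h\|\check h-h\|^2<\infty$. For fixed data, the function
$$\xi\mapsto\langle\check h-h_\xi,e_k\rangle\,\chi(\xi)\,L_\xi\,e^{-|\xi|^2/2},$$
extended by zero outside $\{\Gamma<1\}$, is Lipschitz with compact support. So its derivative in $\xi_k$ integrates to zero. Average this identity over the data under $h_0$. Fubini's theorem applies, because $\mathbb E_{h_0}\|\check h\|<\infty$ and, for fixed $n$, $L_\xi$ and $\ell_k$ are bounded on $\{\Gamma<1\}$. By (3.8) we obtain
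$$\mathbb E'\big\{\langle\check h-h_\xi,e_k\rangle\,[\chi\cdot(\ell_k-\xi_k)+\partial_k\chi]\big\}=\tau_kd_w\,\mathbb E\chi .$$

Multiply by $c_k:=\tau_k(1-\mu_k)$ and sum over $k$. Since $c_k\tau_k=c_k^2/(1-\mu_k)=\mu_k/n$,
$$\mathbb E'\langle\check h-h_\xi,\ \chi Z_1+Z_2\rangle=D\,\mathbb E\chi,\tag{3.13}$$
where
$$Z_1:=\sum c_k(\ell_k-\xi_k)e_k,\qquad Z_2:=\sum c_k(\partial_k\chi)e_k .$$
Apply (3.12) with $u_k=c_ke_k(z)$ and integrate over $z\in R$. This gives $\mathbb E'\|Z_1\|^2\le D(1+o(1))$. By (3.9)–(3.11), $\|Z_2\|^2\lesssim|\nabla\chi|^2/n=o(D)$. Finally, $\mathbb E'\|\check h-h_\xi\|^2\le r$.

The Cauchy–Schwarz inequality in (3.13) now yields $D\,\mathbb E\chi\le(1+o(1))\sqrt{rD}$. Thus $r\ge D(1+o(1))$, with $o(1)$ independent of $\check h$. By (3.10) and (3.1), the lower limit of the left side of (2.4) is at least $\eta^2P$. Let $\eta\uparrow1$. ∎

### 3.3. Proof of Theorem 1(ii)

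The estimators admitted in (2.4) know $p_0$ but not $p_h$. We use $p_0$ and remove the resulting bias by a contraction.

Keep $\bar d=d_0$. Let $\mathcal G:=\{f\in L_2(R):|f|\le1/q\}$, and let $\Pi$ be pointwise truncation to $[-1/q,1/q]$. For $f\in\mathcal G$ set
$$\Psi f(t,x):=f(t,x)\big[1-e^{-\int_a^tf(y,x)dy}\big].$$
For $f_1,f_2\in\mathcal G$,
$$|\Psi f_1-\Psi f_2|(t,x)\lesssim\frac1q\Big(|f_1-f_2|(t,x)+\int_a^{a+b}|f_1-f_2|(y,x)\,dy\Big),$$
so $\Psi$ has Lipschitz constant $O(1/q)$ in $L_2(R)$.

Let $Y_k$ be the sample mean of $M_{h_0}(\varphi_k/p_0)$. The map
$$\Phi f:=\Pi\sum_k\lambda_k\big(Y_k+\langle\Psi f,\varphi_k\rangle\big)\varphi_k$$
sends $\mathcal G$ into itself and also has Lipschitz constant $O(1/q)$. Its fixed point $\check g$ is the limit of the iterates started at zero, and so is measurable. The estimator is $\check h:=h_0+\check g$.

Let $h=h_0+gI_R\in\mathcal F_n^*$. From $\|\check g-g\|\le\|\Phi\check g-\Phi g\|+\|\Phi g-g\|$ we get
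$$\|\check h-h\|\le(1+o(1))\|\Phi g-g\|.\tag{3.14}$$
For $u=\varphi_k/p_0$ write
$$M_{h_0}(u)=M_h(u)+\int_0^V(ug)(t,X)\,dt .$$
By Lemma 1 and (3.1), the first term is centered and has variance $(1+o(1))\langle\varphi_k^2,v_0\rangle\gtrsim1/s$. The second term is $O(1/q)$ and has mean $\langle gp_h/p_0,\varphi_k\rangle=\langle g-\Psi g,\varphi_k\rangle$.

Hence $Y_k+\langle\Psi g,\varphi_k\rangle$ has mean $\langle g,\varphi_k\rangle$ and variance $(1+o(1))\langle\varphi_k^2,v_0\rangle/n$. Truncation does not increase the distance to $g$, so
$$\mathbb E_h\|\Phi g-g\|^2\le\frac{1+o(1)}n\sum_k\lambda_k^2\langle\varphi_k^2,v_0\rangle+\sum_k(1-\lambda_k)^2\langle g,\varphi_k\rangle^2 .$$
The last sum is at most $bQ/A$. The assertion follows from (3.6), (3.14) and (3.1). ∎

### 3.4. Proof of Theorem 1(iii)

Let $h\in\mathcal F_n\cup\mathcal S_0$, $v:=h/p_h$ and $\bar d:=d\vee d_*$. Then $\|v\|\le\|h\|/p_*\lesssim1$ and $\bar d\asymp1$. By (3.3), $\hat\theta_k$ is unbiased and
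$$\sigma_k^2\le\langle\varphi_k^2,v\rangle/n\le4d/n.\tag{3.15}$$
We need three more facts.

First,
$$\sum_{j\vee i>q}\omega_k\theta_k^2\le bQ+o(1).\tag{3.16}$$
On $\mathcal S_0$ this holds by definition. On $\mathcal F_n$ it follows from the triangle inequality, because by (2.1) the same sum for $h_0$ tends to zero.

Second, the intervals are short:
$$\max B_m\le(1+1/s)\min B_m.\tag{3.17}$$
This is trivial for singletons. For $m=q+r-1$ and $\kappa:=1+1/s$, summing a geometric series gives
$$\min B_m\ge q+s(\kappa^r-\kappa^2)\ge s\kappa^r>s(|B_m|-1).$$

Third, $\mathcal B_\nu$ contains every block $B$ with $\lambda_B:=\min_{k\in B}\lambda_k>0$. Indeed, (3.4) gives
$$J_0\asymp n^{1/(2\alpha_0+1+\alpha_0/\alpha_1)},\qquad J_1\asymp n^{1/(2\alpha_1+1+\alpha_1/\alpha_0)}.$$
Both exponents are less than $1/3$, and the second is at most $1/4$ unless $\alpha_1=1<\alpha_0$.

A constant weight $\mu$ on a block $B$ has risk
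$$r_B(\mu):=\sum_{k\in B}\big[\mu^2\sigma_k^2+(1-\mu)^2\theta_k^2\big].$$
By the definition of $W_B$, either $W_B$ minimizes $r_B$, or $W_B=0$ and $r_B(0)<|B|\rho_B/n$.

Consider the blocks that meet $[0,q]^2$. By (3.17) they lie in $[0,2q]^2$, and so belong to $\mathcal B_\nu$. By (3.15), an index in $[0,q]^2$ contributes $O(q/n)$ to the MISE. The other indices of such a block together contribute at most $r_B(W_B)\le r_B(1)+|B|\rho_B/n\lesssim|B|/n$. The total for these blocks is $O(q^3/n)$.

Any other block has $\rho_B\le1/\ln q$ and contributes at most
$$r_B(\lambda_B)+\frac{|B|\,I(\lambda_B>0)}{n\ln q}.$$
This is clear if the weight used on $B$ minimizes $r_B$, or if that weight and $\lambda_B$ are both zero. In the remaining case $\lambda_B>0$, so $B\in\mathcal B_\nu$, and the block was removed by the threshold.

For $k\in B$ we have $\lambda_B\le\lambda_k$. By (3.17) we also have $(1-\lambda_B)^2\le\max_{k'\in B}\omega_{k'}/A\le(1+o(1))\omega_k/A$. Summing over the blocks and using (3.15) and (3.16),
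$$\mathbb E_h\|\tilde h_\nu-h\|^2\le\frac1n\sum_k\lambda_k^2\langle\varphi_k^2,v\rangle+(1+o(1))\frac{bQ}A+\frac N{n\ln q}+O(q^3/n).$$
The last two terms are $o(n^{-\gamma})$, and (3.6) gives (2.5). ∎

### 3.5. Proof of Proposition 1

Let $X$ be uniform, and let $C$ be standard exponential and independent of $(X,T)$. Take $h_0\equiv1$. The hazards below equal one off $R$, and for them $1/p_h$ and $\partial p_h/\partial x$ are uniformly bounded on $R$.

(a) Let $J$ be the least integer larger than $sn^{1/4}+q$, and set $h:=1+cJ^{-1}\varphi_{1J}$ on $R$. Since $\alpha_1=1$, we have $h\in\mathcal F_n$ for a small constant $c>0$, and $d\asymp1$. The estimator $\tilde h_{1/4}$ has no term in $\varphi_{1J}$, so its MISE is at least $c^2J^{-2}\asymp s^{-2}n^{-1/2}$. But $\gamma=2\alpha_0/(3\alpha_0+1)>1/2$.

(b) Set $\varepsilon:=(nq)^{-1/2}$ and $h:=\varepsilon[1+\cos(\pi(q+1)(t-a)/b)]$ on $R$. Then $h\in\mathcal S_0$ and $d\asymp\varepsilon$. The index $(q+1,0)$ lies in $B=B_{q+1}\times B_1$, for which
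$$\Theta_B\le\frac{b\varepsilon^2}2<\frac1{n\ln(q+4)}=\frac{\rho_B}n .$$
So $W_B=0$, and the MISE is at least $b\varepsilon^2/2$. Hence
$$(n/d)^\gamma\,\mathbb E_h\|\tilde h_\nu-h\|^2\gtrsim n^{3\gamma/2-1}q^{\gamma/2-1}.$$
This tends to infinity, because $\alpha>1$ means $\gamma>2/3$. ∎

## 4. Conclusion and possible future research

The lower bound uses the survival model only through the formula $\int_Ru^2p_h/h$ for the information in a direction $u$, and through the stability (3.1) of that formula over the local class. The coefficient of difficulty appears as the squared norm (3.8) of a direction with unit information.

It would be of interest to apply the same multiplier to other models with spatially varying information. Another question is the sharp constant for several continuous predictors. There the effective smoothness may be much smaller than $1/2$, and the fourth-moment bound in Step 2 would have to be replaced.
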